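\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newenvironment{Proof}{\par\noindent\textbf{Proof:}\ }{\qed\par\medskip}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Mean field games with quadratic Hamiltonian and bounded monotone
coupling: a short proof of convergence for Gu\'eant's scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Hamiltonian is quadratic, the mean field games equations can be
written as a forward-backward pair of semilinear heat equations. O.~Gu\'eant
proved that solving them alternately gives monotone sequences converging to a
weak solution of the pair. His setting is a cube with Neumann conditions, a
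bounded terminal payoff, a nonnegative initial density in $L^2$, and a bounded
nonpositive coupling that is continuous and nonincreasing in the density. We
give a short proof under the same hypotheses. Given the linear theory of the
heat equation, it needs one comparison principle, Picard iteration and
dominated convergence. It uses neither Schauder's theorem nor subsequences, and
it yields strong convergence in the energy space. In dimension one, for bounded
data, a Lipschitz coupling, classical iterates and continuous limits, the same
approach proves stability and convergence of Gu\'eant's finite difference
scheme, with no condition on the time step.
\end{abstract}

\section*{Introduction}

The theory of mean field games, due to J.-M.~Lasry and P.-L.~Lions \cite{LL}
and, independently, to M.~Huang, R.~Malham\'e and P.~Caines \cite{HMC},
describes an equilibrium among infinitely many players by a value function $u$
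and a density $m$. For a quadratic Hamiltonian and a local coupling $f$, these
satisfy
$$\mathrm{(HJB)}\qquad \partial_t u+\frac{\sigma^2}{2}\Delta u
+\frac12|\nabla u|^2=-f(x,m),$$
$$\mathrm{(K)}\qquad \partial_t m+\nabla\cdot(m\nabla u)
=\frac{\sigma^2}{2}\Delta m,$$
together with $u(T)=u_T$ and $m(0)=m_0$.

In the unknowns $\phi=e^{u/\sigma^2}$ and $\psi=me^{-u/\sigma^2}$ of
\cite{GLL}, this becomes a system $(\cS)$ of two heat equations, one backward
and one forward. O.~Gu\'eant \cite{G} (see also \cite{G2,G3}) proposed to solve
them in turn, starting from $\psi=0$. His main result \cite[Theorem~1]{G} says
that the iterates are well defined and converge monotonically to a weak
solution of $(\cS)$ on $(0,1)^d$ with Neumann conditions. It assumes that
$u_T\in L^\infty$, that $0\le m_0\in L^2$, and that $f$ is bounded,
nonpositive, and continuous and nonincreasing in $m$. We prove this theorem
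again, under the same hypotheses, including the solvability of each step.

The difficulty is that $f$ is merely continuous. In \cite{G}, each step is
solved with Schauder's theorem and the compact embedding of the energy space in
$L^2$. Weakly convergent subsequences are used to prove that the fixed-point
map is continuous, and again to pass to the limit in the scheme. Signs,
uniqueness, bounds and monotonicity come from six energy computations. We know
of no other proof. Later works use the change of variables for other models
\cite{CCM,USG} or for other iterations, such as fictitious play \cite{IIKSY}
and the generalized conditional gradient method \cite{NS}.

Our proof rests on three observations.
\begin{itemize}
\item Up to time reversal, both equations read
$\partial_t v-\frac{\sigma^2}{2}\Delta v+q(v)v=0$ with $q$ bounded,
nonnegative and nondecreasing. One comparison principle gives all the order
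properties.
\item Along a dominated monotone sequence of solutions, the terms $q(v)v$
converge in $L^2$. Applying the inverse of the \emph{linear} heat operator, we
see at once that the sequence converges strongly and that its limit is a
solution.
\item This limit argument also solves each step. If $q(s)$ is replaced by its
mean between $(1-\frac1k)s$ and $s$, then $q(s)s$ becomes globally Lipschitz,
simply because $q$ is bounded, and the resulting solutions decrease with $k$.
\end{itemize}
The compactness arguments of \cite{G} thus disappear. The convergence obtained
is stronger than the one stated there, and it includes the convergence of the
traces at $t=0$, through which the two equations are coupled.

The scheme, the order-reversing property of its two half-steps, the exponential
lower barrier and the induction giving monotonicity are all due to Gu\'eant.
The other tools are classical: Stampacchia's truncation method, Steklov means,
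Bielecki's weighted norm, and monotone iteration as in \cite{Sat}. Reaching a
continuous nonlinearity through a monotone sequence of Lipschitz ones is the
method of J.-P.~Lepeltier and J.~San Mart\'in \cite{LSM} for backward
stochastic equations, where inf-convolutions are used. Monotone iterations for
submodular mean field games are passed to the limit by dominated convergence
and a stability estimate in \cite{D}. Our contribution is the shorter argument
obtained by combining these ideas.

Section~1 sets out the system $(\cS)$. Section~2 studies the scalar equation
behind it, and Section~3 deduces the theorem. Section~4 is a complement, not
needed for the main proof. It carries the comparison argument over to the
one-dimensional finite difference scheme of \cite{G} and shows that, for
bounded data, a Lipschitz coupling and regular iterates, the time step
restriction of \cite[Theorem~2]{G} can be dropped.

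\section{From the game to two coupled heat equations}

Fix $T,\sigma>0$, and let $\Omega=(0,1)^d$ and $Q=(0,T)\times\Omega$. The
system $(\cS)$ consists of the two problems
\begin{align}
\partial_t\phi+\frac{\sigma^2}{2}\Delta\phi
&=-\frac1{\sigma^2}f(x,\phi\psi)\phi,
&\phi(T)&=e^{u_T/\sigma^2},\tag{$E_\phi$}\\
\partial_t\psi-\frac{\sigma^2}{2}\Delta\psi
&=\frac1{\sigma^2}f(x,\phi\psi)\psi,
&\psi(0)&=\frac{m_0}{\phi(0)},\tag{$E_\psi$}
\end{align}
posed in $Q$ with homogeneous Neumann conditions.

The link with the game \cite{GLL,G} is as follows. If $(\phi,\psi)$ is a smooth
solution with $\phi>0$, then $u=\sigma^2\ln\phi$ and $m=\phi\psi$ satisfy
$$\partial_tu+\frac{\sigma^2}{2}\Delta u+\frac12|\nabla u|^2
=\frac{\sigma^2}{\phi}\Big(\partial_t\phi+\frac{\sigma^2}{2}\Delta\phi\Big)
=-f(x,m),$$
$$\partial_tm=\frac{\sigma^2}{2}\nabla\cdot(\phi\nabla\psi-\psi\nabla\phi)
=\frac{\sigma^2}{2}\Delta m-\nabla\cdot(m\nabla u).$$
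From here on we deal only with $(\cS)$.

\section{Properties of the two equations of $(\cS)$}

Our standing hypotheses are those of \cite{G}:
\begin{itemize}
\item[(H)] $f:\Omega\times\mathbb R\to(-\infty,0]$ is bounded, measurable in
its first variable, and continuous and nonincreasing in its
second;\footnote{If $f(x,\cdot)$ is only given on $[0,\infty)$, extend it by
$f(x,0)$.} $u_T\in L^\infty(\Omega)$; $m_0\in L^2(\Omega)$ and $m_0\ge0$.
\end{itemize}
We put
$$\lambda=\frac{\|f\|_\infty}{\sigma^2},\qquad
\epsilon=\exp\Big(-\frac{\|u_T\|_\infty+\|f\|_\infty T}{\sigma^2}\Big).$$

Write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $H^{-1}(\Omega)$ for the
dual of $H^1(\Omega)$. The energy space
$$\cP=\{v\in L^2(0,T;H^1(\Omega)):\ \partial_tv\in L^2(0,T;H^{-1}(\Omega))\},$$
with its natural norm, embeds continuously in $C([0,T];L^2(\Omega))$. In
particular, an inequality between elements of $\cP$ that holds a.e.\ in $Q$
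holds a.e.\ in $\Omega$ at every time. Let $\cP_c=\{v\in\cP:v\ge c\}$. The
Neumann heat operator $L$ is defined on $\cP$ by
$$\langle Lv,\zeta\rangle=\langle\partial_tv,\zeta\rangle
+\frac{\sigma^2}{2}\int_\Omega\nabla v\cdot\nabla\zeta,
\qquad\zeta\in H^1(\Omega).$$

We quote two standard facts, on which \cite{G} also relies. Neither involves
$f$.
\begin{itemize}
\item[(F1)] For $a\in L^2(\Omega)$ and $h\in L^2(Q)$, exactly one
$v=U(a,h)\in\cP$ satisfies $Lv=h$ and $v(0)=a$. The linear map
$U:L^2(\Omega)\times L^2(Q)\to\cP$ is continuous \cite[Chapter~3]{LM}, and
testing with $v$ gives $\|v(t)\|_2\le\|a\|_2+\int_0^t\|h(\tau)\|_2\,d\tau$.
\item[(F2)] If $z\in\cP$, then $z_+=\max(z,0)$ lies in $L^2(0,T;H^1(\Omega))$,
$\nabla z_+=1_{z>0}\nabla z$, and
$2\int_0^t\langle\partial_tz,z_+\rangle=\|z_+(t)\|_2^2-\|z_+(0)\|_2^2$
\cite[Proposition~2.1 and Lemma~3.3]{W}.
\end{itemize}

Call \emph{rate} a function $q:Q\times\mathbb R\to[0,\lambda]$ that is
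measurable in $(t,x)$, and continuous and nondecreasing in its last variable.
We omit $(t,x)$ from the notation. For a rate $q$ and $a\in L^2(\Omega)$,
consider the problem
$$E(a,q):\qquad v\in\cP,\qquad Lv+q(v)v=0,\qquad v(0)=a.$$
We begin by comparing solutions.

\begin{Proposition}\label{comp}
Let $v_1$ and $v_2$ solve $E(a_1,q_1)$ and $E(a_2,q_2)$. If $0\le a_1\le a_2$,
and $q_1(s)\ge q_2(s)$ for all $s\ge0$, then $0\le v_1\le v_2$.
\end{Proposition}

\begin{Proof}
Suppose that $z\in\cP$, $Lz\in L^2(Q)$, $z(0)\le0$, and $Lz\le0$ a.e.\ on
$\{z>0\}$. Then $z\le0$, because (F2) gives
$$\frac12\|z_+(t)\|_2^2
=\int_0^t\!\!\int_\Omega\Big(z_+Lz-\frac{\sigma^2}{2}|\nabla z_+|^2\Big)\le0.$$
This applies to $z=-v_i$, since $Lz=q_i(v_i)v_i\le0$ where $v_i<0$. Hence
$v_i\ge0$. It then applies to $z=v_1-v_2$: where $v_1>v_2$ we have
$q_1(v_1)\ge q_2(v_1)\ge q_2(v_2)\ge0$, so that
$Lz=q_2(v_2)v_2-q_1(v_1)v_1\le0$.
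\end{Proof}

Every passage to the limit in an equation will be an instance of the next
statement.

\begin{Proposition}\label{lim}
Let $v_n$ solve $E(a_n,q_n)$, with $|v_n|\le V$ for some $V\in L^2(Q)$, and let
$q$ be a rate. Assume that $a_n\to a$ in $L^2(\Omega)$, and that $v_n\to v$ and
$q_n(v_n)\to q(v)$ a.e.\ in $Q$. Then $v$ solves $E(a,q)$, and $v_n\to v$ in
$\cP$.
\end{Proposition}

\begin{Proof}
Since $|q_n(v_n)v_n|\le\lambda V$, dominated convergence gives
$q_n(v_n)v_n\to q(v)v$ in $L^2(Q)$. By (F1),
$$v_n=U\big(a_n,-q_n(v_n)v_n\big)\longrightarrow U\big(a,-q(v)v\big)
\quad\text{in }\cP.$$
As $v_n\to v$ a.e., this limit is $v$.
\end{Proof}

Existence follows from these two propositions.

\begin{Proposition}\label{ex}
For every rate $q$ and every nonnegative $a\in L^2(\Omega)$, the problem
$E(a,q)$ has exactly one solution.
\end{Proposition}

\begin{Proof}
Uniqueness is contained in Proposition~\ref{comp}.

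\smallskip\noindent\underline{Averaged problems}: for $k\ge1$, define the rate
$$q_k(s)=\int_0^1q\big((1-\tfrac\theta k)s\big)\,d\theta,
\qquad\text{so that}\qquad q_k(s)s=k\int_{(1-1/k)s}^{s}q(r)\,dr.$$
The second formula shows that $s\mapsto q_k(s)s$ is $2k\lambda$-Lipschitz on
$\mathbb R$. Take $\mu>2k\lambda$, and give $C([0,T];L^2(\Omega))$ the norm
$\sup_te^{-\mu t}\|v(t)\|_2$. By the inequality in (F1), the map
$v\mapsto U(a,-q_k(v)v)$ is a contraction of this space, with ratio
$2k\lambda/\mu$. Its fixed point $v_k$ solves $E(a,q_k)$.

\smallskip\noindent\underline{Limit in $k$}: for $s\ge0$, the first formula
shows that
$$q\big((1-\tfrac1k)s\big)\le q_k(s)\le q_{k+1}(s)\le q(s).$$
Proposition~\ref{comp} then gives $0\le v_{k+1}\le v_k\le v_1$, so $v_k$
converges a.e.\ to some $v$. The same inequalities at $s=v_k$, and the
continuity of $q$, give $q_k(v_k)\to q(v)$ a.e. By Proposition~\ref{lim}, $v$
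solves $E(a,q)$.
\end{Proof}

We return to $(\cS)$. Each measurable $w:Q\to[0,\infty)$ defines a rate
$$q^w(t,x,s)=-\frac1{\sigma^2}f\big(x,w(t,x)s\big),$$
which is nondecreasing in $w$ when $s\ge0$. Denote time reversal by
$(Rv)(t)=v(T-t)$; it is an isometry of $\cP$. The weak formulations of the two
equations of $(\cS)$ are exactly
$$(E_\phi):\ \ R\phi\text{ solves }E\big(e^{u_T/\sigma^2},q^{R\psi}\big),
\qquad\quad
(E_\psi):\ \ \psi\text{ solves }E\big(m_0/\phi(0),q^{\phi}\big).$$

\begin{Corollary}\label{maps}
Assume {\rm(H)}. For $\psi\in\cP_0$, the problem $(E_\phi)$ has a unique weak
solution $\Phi(\psi)$, and it lies in $\cP_\epsilon$. For
$\phi\in\cP_\epsilon$, the problem $(E_\psi)$ has a unique weak solution
$\Psi(\phi)$, and it lies in $\cP_0$. Both $\Phi$ and $\Psi$ reverse order.
\end{Corollary}

\begin{Proof}
Proposition~\ref{ex} defines the two maps, and the rest comes from
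Proposition~\ref{comp}. Raising $\psi$ raises the rate in $(E_\phi)$. Raising
$\phi$ raises the rate and lowers the initial value in $(E_\psi)$. Finally, let
$\delta=e^{-\|u_T\|_\infty/\sigma^2}$. The function $\delta e^{-\lambda t}$
solves $E(\delta,\lambda)$, so
$R\Phi(\psi)\ge\delta e^{-\lambda t}\ge\epsilon$.
\end{Proof}

\section{Convergence of the constructive scheme for $(\cS)$}

Gu\'eant's scheme is
$$\psi^0=0,\qquad\phi^{n+\frac12}=\Phi(\psi^n),\qquad
\psi^{n+1}=\Psi(\phi^{n+\frac12})\qquad(n\ge0).$$
The following is \cite[Theorem~1]{G}, with convergence in $\cP$ added.

\begin{Theorem}\label{main}
Under {\rm(H)}, the scheme is well defined, and:
\begin{itemize}
\item the functions $\phi^{n+\frac12}$ lie in $\cP_\epsilon$ and are
nonincreasing in $n$;
\item the functions $\psi^n$ lie in $\cP_0$, are nondecreasing in $n$, and
satisfy $\psi^n\le\Psi(\epsilon)$;
\item the two sequences have limits $\phi$ and $\psi$, a.e.\ in $Q$ and
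strongly in $\cP$, hence also in $C([0,T];L^2(\Omega))$ and in
$L^2(0,T;L^2(\Omega))$;
\item the pair $(\phi,\psi)$ belongs to $\cP_\epsilon\times\cP_0$ and solves
$(\cS)$ in the weak sense.
\end{itemize}
\end{Theorem}

\begin{Proof}
By Corollary~\ref{maps}, the iterates exist in the stated sets and
$\Psi\circ\Phi$ preserves order. Since $\psi^1\ge0=\psi^0$, the sequence
$(\psi^n)$ is nondecreasing, and so $(\phi^{n+\frac12})$ is nonincreasing. As
$\Psi$ reverses order, we have
$$\epsilon\le\phi^{n+\frac12}\le\phi^{\frac12},\qquad
0\le\psi^n\le\Psi(\epsilon).$$
Both sequences are therefore dominated in $L^2(Q)$, and they converge a.e.\ to
limits $\phi\ge\epsilon$ and $\psi\ge0$. By continuity,
$f(x,\phi^{n+\frac12}\psi^n)$ and $f(x,\phi^{n+\frac12}\psi^{n+1})$ both tend
to $f(x,\phi\psi)$ a.e.

Apply Proposition~\ref{lim} to $R\phi^{n+\frac12}$, whose initial value does
not depend on $n$. It shows that $(E_\phi)$ holds and that
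$\phi^{n+\frac12}\to\phi$ in $\cP$.

In particular $\phi^{n+\frac12}(0)\to\phi(0)$ in $L^2(\Omega)$, and also a.e.\
because the sequence is monotone. The initial values
$m_0/\phi^{n+\frac12}(0)$ are dominated by $m_0/\epsilon$, so they tend to
$m_0/\phi(0)$ in $L^2(\Omega)$. Proposition~\ref{lim}, applied to $\psi^{n+1}$,
shows that $(E_\psi)$ holds and that $\psi^n\to\psi$ in $\cP$.
\end{Proof}

This completes the proof of the main result. The shape of $\Omega$ played no
role. Facts (F1) and (F2) hold on every bounded domain, and hence so does
Theorem~\ref{main}, even if the embedding $H^1(\Omega)\subset L^2(\Omega)$ is
not compact.

\section{The finite difference scheme}

In this section $d=1$. We assume that $f$, $u_T$ and $m_0$ are defined for
every $x\in[0,1]$, that they are bounded, and that the pointwise conditions in
(H) hold at every such $x$. The norms $\|\cdot\|_\infty$ are now true suprema.

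Let $\Delta t=T/I$, $\Delta x=1/J$, $t_i=i\Delta t$ and $x_j=j\Delta x$. A grid
function $v=(v_{i,j})$ has rows $v_0,\dots,v_I\in\mathbb R^{J+1}$. We use the
norm of \cite{G}:
$$(y,y')=\frac1{J+1}\sum_{j=0}^Jy_jy'_j,\qquad|y|_2=(y,y)^{1/2},\qquad
\|v\|=\max_{0\le i\le I}|v_i|_2.$$
With the conventions $y_{-1}=y_0$ and $y_{J+1}=y_J$, put
$$(Ay)_j=\frac{\sigma^2}{2}\,\frac{2y_j-y_{j+1}-y_{j-1}}{(\Delta x)^2},\qquad
(\widehat Lv)_i=\frac{v_i-v_{i-1}}{\Delta t}+Av_i\quad(1\le i\le I).$$
Rates, $q^w$ and $R$ are defined on the grid as before. Let $\widehat E(a,q)$
be the problem $\widehat Lv+q(v)v=0$ on rows $1,\dots,I$, with $v_0=a$. The
implicit scheme of \cite[Section~4]{G} is then $\widehat\psi^0=0$ and
$$R\widehat\phi^{n+\frac12}\text{ solves }
\widehat E\big(e^{u_T/\sigma^2},q^{R\widehat\psi^n}\big),\qquad
\widehat\psi^{n+1}\text{ solves }
\widehat E\big(m_0/\widehat\phi^{n+\frac12}_0,q^{\widehat\phi^{n+1/2}}\big),$$
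where $u_T$ and $m_0$ are evaluated at the points $x_j$.

One inequality gives both comparison and stability.

\begin{Proposition}\label{dmax}
Let $z$ and $r$ be grid functions such that $\widehat Lz\le r$ at all nodes
with $i\ge1$ and $z_{i,j}>0$. Then $\|z_+\|\le|(z_0)_+|_2+T\|r\|$.
\end{Proposition}

\begin{Proof}
By summation by parts, $(Ay,y')$ is a positive multiple of
$\sum_{j<J}(y_{j+1}-y_j)(y'_{j+1}-y'_j)$. So $A$ is symmetric and positive
semidefinite, and $(Ay,y_+)\ge0$. Testing row $i$ with $(z_i)_+$ gives
$$|(z_i)_+|_2^2\le\big(z_{i-1}+\Delta t\,r_i,(z_i)_+\big)
\le\big(|(z_{i-1})_+|_2+\Delta t\,|r_i|_2\big)\,|(z_i)_+|_2.$$
Hence $|(z_i)_+|_2\le|(z_{i-1})_+|_2+\Delta t\|r\|$, and we sum over $i$.
\end{Proof}

\begin{Proposition}\label{dscheme}
On every grid, the discrete scheme is well defined, and
$$\epsilon\le\widehat\phi^{n+\frac32}\le\widehat\phi^{n+\frac12}\le B,\qquad
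0\le\widehat\psi^n\le\widehat\psi^{n+1}\le B,\qquad
B=\max\Big(\|e^{u_T/\sigma^2}\|_\infty,\frac{\|m_0\|_\infty}{\epsilon}\Big).$$
The two sequences converge to a solution of the coupled discrete equations.
\end{Proposition}

\begin{Proof}
To solve $\widehat E(a,q)$, take successively for $v_i$ a minimizer of
$$y\longmapsto\frac{|y-v_{i-1}|_2^2}{2\Delta t}+\frac12(Ay,y)
+\frac1{J+1}\sum_{j=0}^J\int_0^{y_j}q(t_i,x_j,s)s\,ds.$$
This function is $C^1$, and it is coercive because its last two terms are
nonnegative. Its Euler equation is row $i$ of $\widehat E(a,q)$.

Proposition~\ref{dmax} with $r=0$ replaces the first step in the proof of
Proposition~\ref{comp}, so that proposition holds on the grid. For $a\ge0$ this
gives uniqueness and, by comparison with the constant rates $\lambda$ and $0$,
$$e^{-\lambda T}\min a\le(1+\lambda\Delta t)^{-i}\min a\le v_{i,j}\le\max a.$$
The bounds follow. Both half-steps reverse order, so the sequences are monotone
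as in Theorem~\ref{main}. Their limits satisfy the discrete equations by
continuity of $f(x_j,\cdot)$.
\end{Proof}

Write $\tilde g$ for the restriction of a continuous function $g$ to the grid.
Let $\eta^{n+\frac12}$ and $\eta^{n+1}$ be the consistency errors, that is, the
values of $\widehat Lv+q(v)v$ in the two half-steps when all hats on $\phi$ and
$\psi$ are replaced by tildes. We set them to zero on row $0$. The next
statement covers Theorems~2--4 of \cite{G}.

\begin{Theorem}\label{num}
In the setting of this section, let $f(x,\cdot)$ be $K$-Lipschitz on
$[0,\infty)$ for every $x$. Assume that the iterates of Theorem~\ref{main} are
continuous on $[0,T]\times[0,1]$ and take their terminal or initial values at
every $x$.
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for all $n$, $\Delta t$ and
$\Delta x$,
\begin{align*}
\|\widehat\phi^{n+\frac12}-\tilde\phi^{n+\frac12}\|
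&\le C\big(\|\widehat\psi^n-\tilde\psi^n\|+\|\eta^{n+\frac12}\|\big),\\
\|\widehat\psi^{n+1}-\tilde\psi^{n+1}\|
&\le C\big(\|\widehat\phi^{n+\frac12}-\tilde\phi^{n+\frac12}\|
+\|\eta^{n+1}\|\big).
\end{align*}
\item[(ii)] Assume also that the iterates are classical: they lie in
$C^{1,2}([0,T]\times[0,1])$ and satisfy their equations and Neumann conditions
at every point. Then, for each $n$, both left-hand sides tend to $0$ as
$\Delta t,\Delta x\to0$.
\item[(iii)] If, in addition to the assumptions of {\rm(ii)}, $\phi$ and $\psi$
are continuous on $[0,T]\times[0,1]$, then
$$\lim_{n\to\infty}\ \limsup_{\Delta t,\Delta x\to0}
\big(\|\widehat\phi^{n+\frac12}-\tilde\phi\|
+\|\widehat\psi^{n+1}-\tilde\psi\|\big)=0.$$
\end{itemize}
\end{Theorem}

\begin{Proof}
\underline{Stability}: consider either half-step. The discrete iterate $v$
solves $\widehat E(a,q^w)$. The sampled iterate $v'$ satisfies
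$\widehat Lv'+q^{w'}(v')v'=\eta$ and $v'_0=a'$, where $w'$ is the sampled
counterpart of $w$. All of $v,v',w,w'$ are nonnegative. For $z=v-v'$ we have
$$\widehat Lz+\big[q^{w'}(v)v-q^{w'}(v')v'\big]
=\big(q^{w'}(v)-q^w(v)\big)v-\eta.$$
The bracket is nonnegative where $z>0$ and nonpositive where $z<0$. The
right-hand side is at most $r=KB^2\sigma^{-2}|w-w'|+|\eta|$ in absolute value.
Proposition~\ref{dmax}, applied to $z$ and to $-z$, gives
$$\|z\|\le2|a-a'|_2+2T\big(KB^2\sigma^{-2}\|w-w'\|+\|\eta\|\big).$$
In the first half-step $a=a'$. In the second, $a=m_0/w_0$ and $a'=m_0/w'_0$
with $w,w'\ge\epsilon$, so that
$|a-a'|_2\le\|m_0\|_\infty\epsilon^{-2}\|w-w'\|$. This proves (i).

\smallskip\noindent\underline{Consistency}: fix $n$. At the nodes with $0<j<J$,
the errors $\eta$ tend to $0$ uniformly, by Taylor's formula. For
$j\in\{0,J\}$ they stay bounded, since the Neumann condition makes
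$v'_{i,1}-v'_{i,0}$ and $v'_{i,J}-v'_{i,J-1}$ of size $O((\Delta x)^2)$. These
two columns have total weight $2/(J+1)$, so $\|\eta\|\to0$. Now (ii) follows
from (i) by induction, starting from $\widehat\psi^0=\tilde\psi^0=0$.

\smallskip\noindent\underline{Limit in $n$}: if $g$ is continuous on
$[0,T]\times[0,1]$, then $\|\tilde g\|\to\max_t\|g(t)\|_2$, because the Riemann
sums converge uniformly in $t$. With (ii), this gives
$$\limsup_{\Delta t,\Delta x\to0}\|\widehat\phi^{n+\frac12}-\tilde\phi\|
\le\max_t\|\phi^{n+\frac12}(t)-\phi(t)\|_2,$$
and likewise for $\psi$. The right-hand sides tend to $0$ by
Theorem~\ref{main}.
\end{Proof}

\end{document}
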